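# Small Relative Errors Can Make Gossip on Convex Metric Spaces Exponentially Slow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gossip algorithm of Matei, Somarakis and Baras reaches consensus on every convex metric space. With $n$ agents on the complete graph, unit-rate clocks and a fixed weight $\lambda\in(0,1)$, the expected distances decay at a rate at least of order $1/n$. In this setting we determine, up to a polylogarithmic factor, how accurately the convex structure must be evaluated for this guarantee to survive. Each update may have relative error $\epsilon$, but it must keep the prescribed distances to its two inputs and stay in every ball containing them. Such errors never prevent consensus, and for $\epsilon\le(1-\lambda)/(2n)$ they cost at most half of the guaranteed rate. For $\epsilon\ge(\log n)^{12}/n$, we construct complete convex metric spaces and errors for which halving the disagreement takes superpolynomial time. For every fixed $\epsilon>0$, the worst-case expected halving time is $e^{\Theta(n)}$. In Euclidean and CAT(0) spaces, a sufficiently small constant relative error is harmless.**

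***Index Terms*—Consensus, convex metric spaces, gossip algorithms, lower bounds, robustness.**

## I. Introduction

Gossip algorithms bring a network to agreement through repeated averaging between randomly chosen pairs of agents [4]. A basic explanation for the success of averaging is that the convex hull of the states cannot grow [12]. Matei, Somarakis and Baras [11] carried gossip over to the convex metric spaces of Takahashi [14]. They proved convergence on every connected network. For the complete graph with unit-rate clocks and common weight $\lambda$, they obtained [11, Proposition 6.1]

$$E\{d(x_i(t),x_j(t))\}\le c_1e^{\alpha_1t},\qquad \alpha_1=-\frac{2(1-\lambda)}{n-1}.\tag{1}$$

This estimate assumes that convex combinations are computed exactly, whereas on a nonlinear space they usually have to be approximated. Inexact averaging has been studied extensively for real-valued states, with both uniform [7], [13] and logarithmic quantizers [6]. For nonlinear state spaces, the closest work is that of Bellachehab and Jakubowicz [3], who analyze exact midpoint gossip under upper curvature bounds. Foertsch [8] compared convexity of balls with convexity of distance functions, a distinction that underlies our example. We know of no earlier lower bound on the accuracy needed for (1).

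In this paper we ask how far (1) extends to inexact updates. We admit only errors that keep the new state on a shortest route between the inputs and inside every ball containing both. The disagreement then never increases, and it tends to zero. Nevertheless, the worst-case time to halve it passes from $O(n\log n)$ to superpolynomial at relative error $n^{-1+o(1)}$. At any fixed relative error it is exponential in $n$. These are worst-case statements for the complete graph and a fixed $\lambda\in(0,1)$: both the space and the errors are constructed for the purpose.

Our space consists of formal expressions with a recursively defined metric. This device, and the inductive proof of the triangle inequality, are adapted from Basso, Krifka and Soultanis [2], who used exact midpoints to build a noncompact convex hull. The main new step concerns the random history of the algorithm. We show that any loss of distance requires a part of this history with many cycles relative to its length. We then exclude such parts at one intermediate size, an idea familiar from bootstrap percolation [1] and proof complexity [5].

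Section II gives the definitions and Section III states the results. Section IV constructs and analyzes the example, and Section V proves the main results. Section VI treats CAT(0) spaces and compact spaces.

*Basic Notations:* We fix $\lambda\in(0,1)$ and put $w_0=\lambda$, $w_1=1-\lambda$ and $\kappa=\min\{w_0,w_1\}$. For $a=(a_0,a_1)$ we write $\bar a=w_0a_0+w_1a_1$. Closed balls are denoted by $B(p,r)$. The positive constants $c,C$ depend only on $\lambda$ and may change from line to line.

## II. Convex Metric Spaces and Safe Implementations

*Definition 2.1 ([14]):* A *convex metric space* is a metric space $(\mathcal X,d)$ with a map $\Psi:\mathcal X^2\times[0,1]\to\mathcal X$ such that

$$d(p,\Psi(x,y,s))\le s\,d(p,x)+(1-s)\,d(p,y)$$

for all $p,x,y\in\mathcal X$ and $s\in[0,1]$.

*Definition 2.2:* A map $\Phi:\mathcal X^2\to\mathcal X$ is a *safe $\epsilon$-implementation* of $\Psi$ if, for all $p,x,y\in\mathcal X$,

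$$d(\Phi(x,y),\Psi(x,y,\lambda))\le\epsilon\,d(x,y),\tag{2}$$

$$d(x,\Phi(x,y))=w_1d(x,y),\qquad d(y,\Phi(x,y))=w_0d(x,y),\tag{3}$$

$$d(p,\Phi(x,y))\le\max\{d(p,x),d(p,y)\}.\tag{4}$$

The exact map $\Psi(\cdot,\cdot,\lambda)$ has all three properties. For (3), take $p=x$ and $p=y$ in Definition 2.1 and use the triangle inequality.

We need the following facts about Isbell's injective hull.

*Proposition 2.1 ([9]; [10, Sections 2 and 3]):* Every nonempty metric space $\mathcal Y$ is a subspace of a complete metric space $\mathcal X$ of the same diameter with the following properties.

(a) Any family of balls $B(p_i,r_i)$ in $\mathcal X$ with $r_i+r_j\ge d(p_i,p_j)$ for all $i,j$ has a common point.

(b) For $p\in\mathcal X$ and $u\in\mathcal Y$, we have $d(p,u)=\sup_{z\in\mathcal Y}\{d(u,z)-d(p,z)\}$.

(c) If $\mathcal Y$ is finite, then $\mathcal X$ is a compact polyhedron.

## III. Problem Formulation and Main Results

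### A. Communication Model

The $n\ge2$ agents are the vertices of a connected undirected graph. They have independent Poisson clocks with positive rates. When its clock rings, agent $i$ chooses a neighbor $j$ with probability $p_{i,j}>0$, independently of the past. Our quantitative results use the setting of (1).

*Assumption 3.1:* The graph is complete, all clocks have rate one, and $p_{i,j}=1/(n-1)$.

### B. Inexact Gossip Algorithm

Having chosen $j$, agent $i$ performs the update

$$x_i(t^+)=\Phi(x_i(t),x_j(t)).$$

By (4), the disagreement $\Delta(t)=\max_{i,j}d(x_i(t),x_j(t))$ is nonincreasing. Let $\tau=\inf\{t:\Delta(t)\le\Delta(0)/2\}$. Under Assumption 3.1, let $T(n,\epsilon)$ be the supremum of $E\{\tau\}$ over all convex metric spaces, safe $\epsilon$-implementations and initial states.

The first theorem collects the guarantees that remain valid.

*Theorem 3.1:* Let $\Phi$ be a safe $\epsilon$-implementation on a convex metric space.

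(a) $\Delta(t)\to0$ with probability one and in $r$th mean for every $r\ge1$. If the space is complete, the states converge to a common point with probability one.

(b) Under Assumption 3.1,

$$E\{d(x_i(t),x_j(t))\}\le\Delta(0)\exp\Big(-\frac{2\,(1-\lambda-(n-2)\epsilon)}{n-1}\,t\Big).$$

(c) Under Assumption 3.1, $E\{\tau\}\le e^{Cn}$.

Our main result is the following lower bound. Put

$$H=H(n,\epsilon)=\max\Big\{\frac{\sqrt{\epsilon n}}{\log^4(1/\epsilon)},\ \frac{\epsilon^2n}{\log^7(1/\epsilon)}\Big\}.$$

*Theorem 3.2:* For every $0<\epsilon\le\kappa/8$ there are a complete convex metric space of diameter one, a safe $\epsilon$-implementation on it, and points $o_1,o_2,\ldots$ at mutual distance one with the following property. Suppose that Assumption 3.1 holds, $x_i(0)=o_i$ for all $i$, and $H\ge C\log n$. Then, for each $i\ne j$ and each $t\le e^{cH}$,

$$\Pr\big(d(x_i(t),x_j(t))=1\big)\ge\tfrac12.$$

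Thus, with probability at least one half, the disagreement has not decreased at all by time $e^{cH}$.

*Corollary 3.1:* For fixed $\lambda\in(0,1)$ and $n\to\infty$, the following hold.

(a) If $\epsilon\le(1-\lambda)/(2n)$, then (1) holds with exponent $\alpha_1/2$, and $T(n,\epsilon)\le Cn\log n$.

(b) If $\epsilon\ge(\log n)^{12}/n$, then $T(n,\epsilon)\ge n^{c\log n}$.

(c) For fixed $0<\gamma<1$, we have $T(n,n^{-\gamma})\ge\exp(n^{(1-\gamma)/2-o(1)})$.

(d) For fixed $\epsilon>0$, we have $T(n,\epsilon)=e^{\Theta(n)}$, with constants depending on $\lambda$ and $\epsilon$.

## IV. Preliminary Results

Throughout this section, $0<\epsilon\le\kappa/8$.

### A. Construction of the Space

Let $\mathcal Y$ be the following set of *terms*. The symbols $o_1,o_2,\ldots$ are terms, called *atoms*. If $u_0\ne u_1$ are terms, so is the ordered pair $u=[u_0,u_1]$. Put $|u|=0$ for atoms and $|u|=|u_0|+|u_1|+1$ otherwise.

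We define $d(u,v)$ by induction on $|u|+|v|$. Call a nonatomic term $u$ *short* if $d(u_0,u_1)<1$, and set

$$F_u(a)=\begin{cases}\bar a,&u\text{ short},\\ \min\{\bar a+\epsilon,\ \max\{a_0,a_1\},\ a_0+w_1,\ a_1+w_0\},&\text{otherwise.}\end{cases}$$

Let $d(u,u)=0$, and let distinct atoms have distance one. For all other pairs put

$$d(u,v)=\min\big\{F_u(d(u_0,v),d(u_1,v)),\ F_v(d(u,v_0),d(u,v_1))\big\},\tag{5}$$

omitting the entry that belongs to an atom. We say that the first entry *splits* $u$ and the second splits $v$.

Each $F_u$ is nondecreasing and commutes with adding a constant to both arguments. On $[0,1]^2$ it satisfies $\bar a\le F_u(a)\le\max\{a_0,a_1\}$.

*Lemma 4.1:* The function $d$ is a metric on $\mathcal Y$, of diameter one.

*Proof:* Symmetry and $0\le d\le1$ follow by induction. So does positivity for $u\ne v$, since $F_u(a)\ge\bar a$ and at least one of $u_0,u_1$ differs from $v$.

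We prove $d(u,z)\le d(u,v)+d(v,z)$ by induction on $|u|+|v|+|z|$. We may assume that the three terms are distinct and that both distances on the right are less than one. Both are then given by (5). If $d(u,v)$ is attained by splitting $u$, then

$$d(u,z)\le F_u(d(u_0,z),d(u_1,z))\le F_u(d(u_0,v),d(u_1,v))+d(v,z),$$

as required. The case in which $d(v,z)$ is attained by splitting $z$ is symmetric. Otherwise both are attained by splitting $v$, and

$$d(u,v)+d(v,z)\ge\sum_{b=0}^1w_b\big(d(u,v_b)+d(v_b,z)\big)\ge d(u,z).\qquad■$$

*Lemma 4.2:* The injective hull $\mathcal X$ of $\mathcal Y$ has a convex structure $\Psi$ and a safe $\epsilon$-implementation $\Phi$ with $\Phi(x,y)=[x,y]$ for all distinct terms $x,y$.

*Proof:* Let $u=[x,y]$ and $D=d(x,y)$. The inequality $d(u,z)\le F_u(d(x,z),d(y,z))$ holds for every term $z$. Fix $p\in\mathcal X$, subtract $d(p,z)$, and take the supremum over $z$. With $a=(d(p,x),d(p,y))$, Proposition 2.1(b) gives

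$$d(p,u)\le F_u(a)\le\min\{\bar a+\epsilon D,\ \max\{a_0,a_1\},\ a_0+w_1D,\ a_1+w_0D\}.\tag{6}$$

For short $u$, the second inequality uses $|a_0-a_1|\le D$.

For arbitrary $x,y\in\mathcal X$ and $s\in[0,1]$, the balls

$$B\big(p,\ s\,d(p,x)+(1-s)\,d(p,y)\big),\qquad p\in\mathcal X,$$

satisfy the condition of Proposition 2.1(a). When $x,y$ are distinct terms and $s=\lambda$, we add the ball $B([x,y],\epsilon D)$. By (6), the condition still holds. Let $\Psi(x,y,s)$ be a common point of the family. This defines a convex structure.

Put $\Phi(x,y)=[x,y]$ for distinct terms, and $\Phi(x,y)=\Psi(x,y,\lambda)$ otherwise. Property (2) holds by construction. For distinct terms, (4) follows from (6), and (3) follows by taking $p=x$ and $p=y$ in (6). ■

### B. Measuring the Loss of Distance

Put $\eta=\epsilon/4$, $\psi(r)=(r+r^2)/2$ and $h(u,v)=\psi(1-d(u,v))$. Then $0\le h\le1$, and $h>0$ exactly when $d<1$. For a nonatomic term $u$ and $s\ge0$, define

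$$\Gamma_u^s(a)=\begin{cases}\bar a,&u\text{ short},\\ \max\{\bar a-s,\ \min\{a_0,a_1\}\},&\text{otherwise.}\end{cases}$$

These maps are also nondecreasing and commute with adding constants. Moreover, $\Gamma^s_u(a)\le\bar a$, and $q\,\Gamma_u^s(a)=\Gamma_u^{qs}(qa)$ for $q\ge0$.

*Lemma 4.3:* If $d(u,v)$ is attained by splitting $u$, then

$$h(u,v)\le\Gamma_u^{2\eta}(h(u_0,v),h(u_1,v)).$$

*Proof:* Write $r=1-d(u,v)$, $r_b=1-d(u_b,v)$ and $h_b=\psi(r_b)$. Since $r\le\bar r$,

$$\psi(r)\le\psi(\bar r)=\bar h-\tfrac12w_0w_1(r_0-r_1)^2.$$

This proves the claim if $u$ is short. It also proves it if $|r_0-r_1|\ge1/2$, since the subtracted term is then at least $\kappa/16\ge2\eta$.

In the remaining case, $r_b-w_{1-b}\le\bar r-\kappa/2\le\bar r-\epsilon$ for both $b$. Hence $r=\max\{\bar r-\epsilon,\min\{r_0,r_1\}\}$. The claim follows because $\psi'\ge1/2$ on $[0,1]$. ■

Put $\theta=\kappa\eta$, and for $0<x\le1$ let

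$$L(x)=\log\frac1{\max\{x,\theta\}}.$$

*Lemma 4.4:* Let $a\in(-\infty,1]^2$, $a'\in[0,1]^2$, $s'\ge0$ and $s\ge s'+\theta$. Suppose that

$$0<x\le\Gamma_u^s(a)-\Gamma_u^{s'}(a').$$

Then there is an index $b$ with $y:=a_b-a_b'\ge x$ for which at least one of the following holds:

(i) $\log(1/w_b)+L(y)\le L(x)$;

(ii) $u$ is short, or $a_{1-b}>0$.

*Proof:* If $u$ is short or both entries of $a$ are positive, choose $b$ to maximize $a_b-a_b'$. Then $x\le\Gamma_u^s(a)-\Gamma_u^s(a')\le y$, and (ii) holds.

Otherwise choose $b$ with $a_{1-b}\le0$. Since $\Gamma_u^s(a)>0$, we have $\Gamma_u^s(a)=\bar a-s\le w_ba_b-s$. Also $\Gamma_u^{s'}(a')\ge w_ba_b'-s'$. Thus $w_by\ge x+\theta$, which gives (i). ■

### C. Witnesses in the History Graph

Run the algorithm from $x_i(0)=o_i$ for $N$ updates. The state of agent $i$ is always a term with leftmost atom $o_i$. Different agents therefore hold different terms, and every update creates a new term.

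The *history graph* $\mathcal G$ has as vertices all the states that have occurred. Each nonatomic vertex $u$ has two outgoing edges $f=(u,u_b)$, with label $b$ and weight $w(f)=w_b$. The graph has no directed cycles.

Fix an integer $K\ge3$ and put

$$M=\log\frac1\kappa+\log\min\Big\{K,\frac1\theta\Big\},\qquad\Lambda=\log\frac1\theta+M+4+2\log\frac1\kappa.$$

*Definition 4.1:* A *wedge* is a pair of directed paths in $\mathcal G$ that end at the same vertex and do not end with a common edge. Empty paths are allowed.

Consider a list $W_0,\ldots,W_q$ of wedges in which both paths of each $W_i$, $i\ge1$, start at vertices of earlier wedges. Let $S$ be their union. A *fork* is a vertex with two outgoing edges in $S$. An edge $f$ has *cost* zero if it leaves a fork, and cost $\log(1/w(f))$ otherwise. The cost of a wedge is the sum of the costs along its two paths.

The list is a *witness* if every wedge has cost at most $\Lambda$. Its *size* is the number of edges of $S$. We call $W_0$ its *leading wedge*, and the initial vertices of the two paths of $W_0$ its *starts*.

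*Lemma 4.5:* Suppose that $\mathcal G$ has no witness with size in $(K,3K]$. Then any distinct vertices $u,v$ with $d(u,v)<1$ are the starts of a witness of size at most $K$.

*Proof:* Tracing (5) backwards produces two paths that meet, but one may simply trail the other along its last edges. To avoid this, we subtract from $h$ a term accounting for one vertex being contained in the other. Set $g(z,z)=1$, set $g(v,z)=0$ for atoms $v\ne z$, and otherwise set

$$g(v,z)=\Gamma_v^\eta(g(v_0,z),g(v_1,z)).$$

Then $0\le g\le1$, and $g(v,z)=0$ unless $z$ is a subterm of $v$. For vertices $u,v$ and an edge $f=(u,z)$, define

$$\beta(v,f)=g(v,z)-w(f)g(v,u),\qquad\delta(u,v)=h(u,v)-g(u,v)-g(v,u).$$

We show that in each of the following cases there is a witness of size at most $K$ with the stated leading wedge.

**(A)** If $x=g(v,z)>0$, it consists of a path from $v$ to $z$ and the empty path at $z$. Its cost is at most $L(x)$.

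**(B)** If $f=(u,z)$ and $x=\beta(v,f)>0$, it is as in (A), and the path does not end with $f$.

**(C)** If $x=\delta(u,v)>0$, it consists of nonempty paths from $u$ and $v$. Its cost is at most $L(x)+M+2\nu/K$, where $\nu$ is the total number of steps in the two paths.

These statements imply the lemma, because $h(u,v)=\delta(u,v)+g(u,v)+g(v,u)$. We prove them together, by induction on $|v|+|z|$ in (A) and (B), and on $|u|+|v|$ in (C).

*Two operations.* We may *prefix* an edge to a path of the leading wedge, provided that the two paths still have no common last edge. A witness supplied by induction has $\nu\le2K$, so its leading wedge costs at most $\Lambda-2\log(1/\kappa)$. It therefore remains a witness after one or two prefixes. We may also *append* a second witness whose starts lie in the first. Neither operation increases the cost of an existing edge.

Each construction below prefixes one edge to a witness supplied by induction, and may append one witness of size at most $K+2$. The result has size at most $2K+3\le3K$. By hypothesis, its size is then at most $K$.

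*Short vertices.* If $u$ is short, then $h(u_0,u_1)>0$. Since $|u_0|+|u_1|<|u|$, induction supplies a witness of type (A) or (C) with starts $u_0,u_1$. Prefix both edges leaving $u$. The last edges remain different, since a nonempty path from $u_0$ or $u_1$ contains no edge leaving $u$. We obtain a witness with both starts at $u$ in which $u$ is a fork.

*Proof of (A) and (B).* If $v=z$, use two empty paths. Otherwise $v$ is nonatomic. Apply Lemma 4.4 at $v$ with $a_b=g(v_b,z)$ and $s=\eta$, and with the following choices.

- For (A), take $a'=0$ and $s'=0$. Then $y=g(v_b,z)$.
- For (B) with $v\ne u$, take $a_b'=w(f)g(v_b,u)$ and $s'=w(f)\eta$. Then $y=\beta(v_b,f)$.
- For (B) with $v=u$, take $s'=0$, and let $a'$ equal one at the label of $f$ and zero at the other label. As $y>0$, the selected edge is not $f$. Again $y=\beta(v_b,f)$, because $g(v_b,u)=0$.

Take the witness supplied by induction at $v_b$ and prefix $(v,v_b)$. In (B), the resulting path does not end with $f$.

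If alternative (ii) of Lemma 4.4 holds, we also make $v$ a fork. When $v$ is short, append the witness for short vertices. Otherwise $g(v_{1-b},z)>0$, and we append its witness of type (A), prefixed by $(v,v_{1-b})$. In either alternative,

$$\text{cost of the prefixed edge}+L(y)\le L(x).\tag{7}$$

This proves (A) and (B).

*Proof of (C).* Here $u\ne v$ and $h(u,v)>0$. By symmetry, assume that $d(u,v)$ is attained by splitting $u$. By Lemma 4.3, we can apply Lemma 4.4 at $u$ with

$$a_b=h(u_b,v)-g(v,u),\qquad a_b'=g(u_b,v),\qquad s=2\eta,\qquad s'=\eta.$$

Write $f_j=(u,u_j)$. The definitions give

$$a_j-a_j'\le\delta(u_j,v)+\beta(v,f_j),\qquad j=0,1.\tag{8}$$

Let $b$ and $y$ be supplied by Lemma 4.4.

Suppose first that $\beta(v,f_b)\ge y/K$. Take its witness of type (B) and prefix $f_b$ to the empty path. The other path does not end with $f_b$. It is nonempty, since $u_b=v$ would give $y\le0$. The cost is at most $\log(1/\kappa)+L(x/K)\le L(x)+M$, as required.

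Otherwise (8) gives $\delta(u_b,v)>(1-1/K)y$, and hence

$$L(\delta(u_b,v))\le L(y)+2/K.$$

Take the witness of type (C) for $(u_b,v)$ and prefix $f_b$. This increases $\nu$ by one, so it suffices to arrange (7).

In alternative (i), (7) is immediate. In alternative (ii), we make $u$ a fork. If $u$ is short, append the witness for short vertices. If not, then $a_{1-b}>0$, and by (8) one of

$$g(u_{1-b},v),\qquad\beta(v,f_{1-b}),\qquad\delta(u_{1-b},v)$$

is positive. Take the corresponding witness of type (A), (B) or (C), and prefix $f_{1-b}$ at the start $u_{1-b}$. Its leading paths have no common last edge: one is empty in type (A), the edge $f_{1-b}$ is excluded in type (B), and the last edges are unchanged in type (C). Appending this witness makes $u$ a fork. ■

### D. Witnesses Are Rare

Put $Z=\lceil4+\Lambda/\kappa\rceil$ and $R=(2Z)^6e^\Lambda$.

*Lemma 4.6:* Suppose that Assumption 3.1 holds and $600KR\le n$. Consider the history graph of $N$ updates.

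(a) The probability that it has a witness with size in $(K,3K]$ is at most $n^3(N+1)^2\,8^{-K/Z}$.

(b) For fixed $i\ne j$, the probability that the final states of $i$ and $j$ are the starts of a witness of size at most $K$ is at most $1/7$.

*Proof:* Consider a witness with union $S$, size $1\le m\le3K$, and $\rho\in\{1,2\}$ distinct starts. Beginning with the starts, add its wedges in order, following each path edge by edge. Call a newly added edge a *merger* if its head is already present. The number of mergers is

$$k=m-|V(S)|+\rho.$$

*Step 1: Length and forks.* Every wedge that adds an edge adds a merger. Suppose otherwise. Then each of its new edges enters a new vertex, and each new vertex has just one incoming edge. Once a path uses a new edge, it visits only new vertices, so the common endpoint is new. Both paths start at old vertices. They must therefore enter this endpoint through the same edge, a contradiction.

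Thus $k\ge1$, at most $k$ wedges contribute edges, and the total cost of the edges of $S$ is at most $k\Lambda$.

Every sink of $S$ is a start or the endpoint of a contributing wedge, so there are at most $k+\rho$ sinks. Counting outgoing edges gives $m=|V(S)|-\#\text{sinks}+\#\text{forks}$. Hence there are at most $2k$ forks. An edge that does not leave a fork costs at least $\log(1/(1-\kappa))\ge\kappa$, so

$$m\le4k+k\Lambda/\kappa\le Zk.\tag{9}$$

*Step 2: Encoding.* Unfold $S$ into a forest rooted at its starts, by giving each merger a fresh leaf as its head. The forest has $m$ labelled edges and at most $2k$ forks. It has at most $2k+2\le4k$ leaves. Among the nodes representing any one vertex of $S$, at most one has children.

List the numbers of children of the nodes in depth-first order, and pad the list with ones to length $Zk+2$. This determines the ordered forest, and at most $6k$ entries differ from one. The number of such lists is at most

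$$2^{6k}\Big(\frac{e(Zk+2)}{6k}\Big)^{6k}\le(2Z)^{6k}.$$

The order determines the labels at forks. For the remaining edges, the products of the weights sum to one over all labellings. By Step 1, each relevant labelling has product at least $e^{-k\Lambda}$. There are therefore at most $R^k$ possible labelled forests with parameter $k$.

*Step 3: Probability of one forest.* Fix such a forest. Specify each root as the state of a given agent after a given number of updates. There are at most $n^2(N+1)^2$ specifications.

Reveal the updates in reverse order, and represent nodes by particles placed on agents. Insert each root at its specified agent and time. When an update of agent $i$ with partner $j$ is revealed, remove the particles on $i$. Place their children with label $0$ on $i$, and those with label $1$ on $j$. Call the update a *collision* if it sends a particle to an already occupied partner.

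The particles present at any time form an antichain in the forest, so there are at most $4k$ of them. Given the updates revealed so far and the updating agent, the partner is uniform among the other $n-1$ agents. At most $3K$ updates send a particle. For $q\in\{k-1,k\}$, it follows that

$$\Pr(\text{at least }q\text{ collisions})\le\binom{3K}{q}\Big(\frac{4k}{n-1}\Big)^q\le\Big(\frac{12eK}{n-1}\Big)^q\le(8R)^{-q}.\tag{10}$$

Here we used $k^q/q!\le e^q$ for these two values of $q$.

Two nodes represent the same vertex exactly when their particles occupy one agent together. If the forest is the unfolding of a witness, there are thus exactly $k$ placements on occupied agents. At each update, at most one removed particle has children, and its child with label $0$ goes to an agent that has just been emptied. So each of the $k$ placements is a separate collision, except possibly the insertion of the second root.

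*Step 4: Summation.* In (b), the roots are inserted simultaneously on different agents, so $k$ collisions are needed. By (10), the probability is at most $\sum_{k\ge1}R^k(8R)^{-k}=1/7$.

In (a), we have $k>K/Z$ by (9), and at least $k-1$ collisions are needed. The probability is at most

$$n^2(N+1)^2R\sum_{k>K/Z}8^{-(k-1)}\le n^3(N+1)^2\,8^{-K/Z}.\qquad■$$

## V. Proof of the Main Results

### A. Proof of Theorem 3.2

Use the space and the implementation of Lemma 4.2, and write $\ell=\log(1/\epsilon)$. For every $K\ge3$, the definitions give

$$Z\le C\ell,\qquad KR\le C\,\ell^6\epsilon^{-1}K\min\{K,\epsilon^{-1}\}.$$

Choose $K=\lfloor c'\ell H\rfloor$, where $c'>0$ is small and depends only on $\lambda$. Then either $K\le c'\sqrt{\epsilon n}/\ell^3$ or $K\le c'\epsilon^2n/\ell^6$. In both cases $600KR\le n$.

If the constant in the hypothesis $H\ge C\log n$ is large enough, then $K\ge3$ and $K/Z\ge c''H$, with $c''>0$ depending only on $\lambda$.

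The number $N$ of updates before time $t$ is Poisson with mean $nt$, and is independent of the agents involved. In particular, $E\{(N+1)^2\}\le(nt+2)^2$. By Lemma 4.5, the event $d(x_i(t),x_j(t))<1$ implies one of the two events of Lemma 4.6. Therefore

$$\Pr\big(d(x_i(t),x_j(t))<1\big)\le\tfrac17+n^3(nt+2)^2\,8^{-c''H}.$$

For $t\le e^{c''H/2}$, the last term is at most $4n^5e^{-c''H}$. This is less than $1/4$ when $H\ge C\log n$ with $C$ large. ■

### B. Proof of Part (a) of Theorem 3.1

Fix a rooted spanning tree and an integer $m$ with $n\lambda^m\le1/4$. Working outwards from the root, let each other agent update $m$ times with its parent. By (3), this finite sequence brings every state within a quarter of the previous disagreement from the root. It therefore halves the disagreement.

The sequence has positive probability, so it occurs infinitely often with probability one. Since $\Delta$ is nonincreasing, it tends to zero. Bounded convergence gives convergence in $r$th mean.

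By (4), all states after time $t$ lie in $B(x_1(t),\Delta(t))$. The trajectories are thus Cauchy, and in a complete space they have a common limit. ■

### C. Proof of Part (b) of Theorem 3.1

We add an error term to the comparison argument of [11]. Let $m_{ij}(t)=E\{d(x_i(t),x_j(t))\}$. By (2), (3) and Definition 2.1,

$$(n-1)\,\dot m_{ij}\le-2w_1m_{ij}+\sum_{l\ne i,j}\big[(w_1+\epsilon)(m_{il}+m_{jl})-2w_1m_{ij}\big].$$

The matrix on the right has nonnegative off-diagonal entries, and every row sums to $-2(w_1-(n-2)\epsilon)$. Comparison with the solution whose coordinates all start at $\Delta(0)$ proves the claim. ■

### D. Proof of Part (c) of Theorem 3.1

We exhibit a block of at most $Cn$ updates that halves the disagreement with probability at least $e^{-Cn}$. Normalize the disagreement at the start of the block to one, and let $p$ be the state of agent $1$. If $d(y,p)\le r$, then (3) gives

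$$d(\Phi(x,y),p)\le\lambda\,d(x,p)+2r.$$

After $m$ updates with partners in $B(p,r)$, an agent is therefore within $\lambda^m+2r/w_1$ of $p$.

Put $J=\lceil\log_2n\rceil$, $A_s=\{1,\ldots,\lceil n2^{-s}\rceil\}$ and $r_s=\frac14(w_1/4)^s$. Choose integers $m_s\le C(s+1)$ with $\lambda^{m_s}\le r_s/2$.

The block has stages $s=J-1,\ldots,0$, and stage $s$ has $m_s$ rounds. In each round we require every agent of $A_s\setminus A_{s+1}$ to update once, in any order, with a partner in $A_{s+1}$. Since $A_J=\{1\}$ and $2r_{s+1}/w_1=r_s/2$, the states of $A_s$ lie in $B(p,r_s)$ after stage $s$. At the end, the disagreement is at most $1/2$.

A round of stage $s$ has $b=|A_s\setminus A_{s+1}|$ updates, where $b\le\min\{|A_{s+1}|,n2^{-s}\}$. It has the required form with probability at least

$$\frac{b!\,b^b}{n^{2b}}\ge\Big(\frac b{en}\Big)^{2b}\ge\exp\big(-2n2^{-s}(s+1)\big).$$

As $\sum_s(s+1)^22^{-s}$ converges, the block has the stated length and probability. Successive blocks are independent and have mean duration at most $C$. Hence $E\{\tau\}\le e^{Cn}$. ■

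### E. Proof of Corollary 3.1

For (a), Theorem 3.1(b) gives the exponent $\alpha_1/2$. Markov's inequality then gives $\Pr(\tau>t)\le\min\{1,2n^2e^{\alpha_1t/2}\}$, and we integrate over $t$.

The function $T(n,\epsilon)$ is nondecreasing in $\epsilon$, and $T(n,\epsilon)\ge\frac12e^{cH}$ whenever Theorem 3.2 applies. At $\epsilon=(\log n)^{12}/n$ we have $H\ge\log^2n$ for large $n$, which proves (b). At $\epsilon=n^{-\gamma}$ we have $H\ge n^{(1-\gamma)/2-o(1)}$, which proves (c). For fixed $\epsilon\le\kappa/8$, the quantity $H$ grows linearly in $n$. Together with monotonicity and Theorem 3.1(c), this proves (d). ■

## VI. The Inexact Algorithm on Particular Convex Metric Spaces

### A. Euclidean and CAT(0) Spaces

In a CAT(0) space, geodesic interpolation is a convex structure satisfying

$$d(p,\Psi(x,y,\lambda))^2\le w_0d(p,x)^2+w_1d(p,y)^2-w_0w_1d(x,y)^2.\tag{11}$$

The variance argument of [3] then gives an error tolerance independent of $n$.

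*Proposition 6.1:* Suppose that Assumption 3.1, (2) and (11) hold, with $\epsilon\le1$. Then $U(t)=\sum_{i<j}d(x_i(t),x_j(t))^2$ satisfies

$$E\{U(t)\}\le U(0)\,e^{-(2w_0w_1-6\epsilon)t}.$$

In particular, $E\{\tau\}\le C\log n$ if $\epsilon\le w_0w_1/6$.

*Proof:* By (2),

$$d(x_j,\Phi(x_i,x_l))^2\le(1+\epsilon)\,d(x_j,\Psi(x_i,x_l,\lambda))^2+2\epsilon\,d(x_i,x_l)^2.$$

Sum over all $i$, all $l\ne i$ and all $j\ne i$, and divide by $n-1$. By (11), the result is at most $(1+\epsilon)(2-2w_0w_1)U+4\epsilon U$. The corresponding sum before the update is $2U$. The drift of $U$ is therefore at most $-(2w_0w_1-6\epsilon)U$. The last assertion follows from Markov's inequality. ■

### B. Compact Spaces and Continuous Updates

The slowdown does not depend on noncompactness or on a discontinuous update rule.

*Proposition 6.2:* Fix $\epsilon,n,t$ satisfying the hypotheses of Theorem 3.2. Its conclusion holds, with $2/5$ in place of $1/2$, for a compact polyhedral space and a Lipschitz map $\Phi$. The space and the Lipschitz constant may depend on $\lambda,\epsilon,n,t$.

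*Proof:* Choose a finite set of terms, closed under taking subterms, that contains the run up to time $t$ with probability at least $9/10$. Let $\mathcal X$ be its injective hull. For $\xi=(x,y)$, let $\rho_p(\xi)$ be the right side of (6), with $a=(d(p,x),d(p,y))$ and $D=d(x,y)$. This function is $3$-Lipschitz for the maximum metric $d_\infty$ on $\mathcal X^2$. Since $\rho_p\ge\bar a$, we also have $\rho_p+\rho_q\ge d(p,q)$.

Set $\Phi(x,y)=[x,y]$ whenever this term is in the finite set. This partial map is $Q$-Lipschitz for some $Q\ge3$, and it satisfies $d(p,\Phi(\xi))\le\rho_p(\xi)$ for all $p$.

For a new pair $\xi$, consider the balls $B(p,\rho_p(\xi))$ for $p\in\mathcal X$, together with the balls $B(\Phi(\xi'),Q\,d_\infty(\xi,\xi'))$ for all pairs $\xi'$ already treated. They satisfy the condition of Proposition 2.1(a). By transfinite induction, $\Phi$ extends to $\mathcal X^2$ with both properties preserved. In particular, it satisfies (3) and (4).

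Finally, choose $\Psi$ as in Lemma 4.2, adding the ball $B(\Phi(x,y),\epsilon\,d(x,y))$ for every pair when $s=\lambda$. The new run agrees with the old one as long as the latter stays in the finite set. ■

## VII. Conclusions

On the complete graph with a fixed weight $\lambda\in(0,1)$, the rate guaranteed in [11] tolerates relative errors up to a small multiple of $1/n$. This tolerance cannot be enlarged by more than a polylogarithmic factor, even for errors that preserve step lengths and all balls. At any fixed relative error, such errors still allow consensus, but the worst-case halving time is $e^{\Theta(n)}$. We have not closed the polylogarithmic gap at the threshold, nor determined the order of $\log T(n,\epsilon)$ when $\epsilon$ tends to zero above it.
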